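\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}

\title{\textbf{The Price of Universality: The Exact Bit-Depth Tradeoff\\ in Compressive Sensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A compressive sensing (CS) system with a fixed bit-budget can take many coarse measurements or a few fine ones. Laska and Baraniuk argued, from an oracle upper bound and simulations, that the signal-to-noise ratio (SNR) at the input decides which is better. We solve this design problem exactly for \emph{universal} systems, whose hardware must serve every sparsity basis. For $K$-sparse signals in dimension $N$, with $1\ll K\ll N$ and a budget proportional to $K\log(N/K)$, we give a single-letter formula for the smallest mean square error attainable by any measurement matrix, threshold quantizers and decoder, at every SNR and bit-depth. The formula shows that the regime change is an information-theoretic fact. One bit per measurement is optimal at or below $0$dB, while for large budgets at high SNR the optimal depth is $(\frac12+o(1))\log_2\mathrm{SNR}$. We also identify its cause: if the matrix may be tailored to the basis, then at every SNR one bit is optimal for all large budgets.
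\end{abstract}

\section{Introduction}\label{sec:intro}

A digital \emph{compressive sensing} (CS) system has three parts: \emph{i}) a matrix $\Phi\in\R^{M\times N}$ with rows $\phi_i$; \emph{ii}) scalar quantizers $Q_1,\dots,Q_M$; and \emph{iii}) a decoder. With noise on the input, it records
\begin{equation}\label{eq:model}
y_i=Q_i(\langle\phi_i,x+n\rangle),\qquad x=\Psi\alpha,\qquad n\sim\mathcal N\Big(0,\frac{\tau^2}{N}I_N\Big).
\end{equation}
Here $\Psi$ is an orthonormal basis, $\alpha$ is a $K$-sparse unit vector, and $\rho=1/\tau^2$ is the \emph{input SNR} (ISNR). A \emph{$B$-bit quantizer} cuts $\R$ at no more than $2^B-1$ thresholds and reports which interval contains its input. The system spends $\mathfrak B=MB$ bits.

Laska and Baraniuk \cite{LB} asked how $\mathfrak B$ should be divided between $M$ and $B$. They described a \emph{quantization compression} (QC) regime at low ISNR, where very coarse measurements are best, and a \emph{measurement compression} (MC) regime at high ISNR, where fine ones are best. Their evidence was an upper bound for a linear decoder that is told the support, together with simulations of particular algorithms. This leaves open whether the regimes survive when the whole system is optimized, and what the best depth then is.

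A rough count suggests the answer. Suppose that the decoder has found everything except a set of coefficients of total energy $d$. A generic measurement then has a known part, a missing part and a noise part. With $U,V,Z$ independent standard Gaussians, it carries
\begin{equation}\label{eq:IQ}
I_Q(d)=I\big(U;\,Q(\sqrt{1-d}\,V+\sqrt d\,U+\tau Z)\mid V\big)
\end{equation}
nats about the missing part. If that part consists of $\kappa(d)K$ coefficients, then it can be placed in about $(N/K)^{\kappa(d)K}$ ways, of which about
\begin{equation}\label{eq:count}
\exp\{\kappa(d)K\log(N/K)-MI_Q(d)\}
\end{equation}
fit the data. The error should be the value of $d$ that maximizes (\ref{eq:count}).

This count assumes that information adds up over measurements. In (\ref{eq:model}), however, all measurements share the same noise. The designer controls their correlation and might use some measurements to cancel the noise in others. Without quantization, whitening disposes of this possibility \cite{AE}, but whitening does not commute with the quantizers.

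In this paper we prove that (\ref{eq:count}) nevertheless gives the exact optimum over all \emph{universal} systems. As in \cite{BDDW}, this means that the matrix and quantizers are chosen without knowledge of $\Psi$. The Gaussian systems simulated in \cite{LB} are of this kind. We deduce that both regimes exist. We then show that a matrix designed for one basis has no MC regime at large budgets.

Section~\ref{sec:back} collects tools and earlier results. Section~\ref{sec:anal} states the formula, Section~\ref{sec:reg} applies it to the choice of bit-depth, and Section~\ref{sec:disc} discusses its scope. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Gaussian Toolkit}
Logarithms are natural unless marked otherwise, and norms are Euclidean. We use the following known facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Pre}.
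\item[(F2)] A centered log-concave real random variable satisfies $\E X^3\le2(\E X^2)^{3/2}$ \cite[Lemma 2]{BE}.
\item[(F3)] Let $g$ be a standard Gaussian vector, possibly conditioned on a convex set of positive measure. If $f$ is $\sigma$-Lipschitz, then $\mathrm{Var} f(g)\le\sigma^2$ and $\Pb(|f(g)-\E f(g)|>v)\le2e^{-v^2/2\sigma^2}$ \cite{Caf,Led}. In particular, the $r$-neighborhood of a set of Gaussian measure at least $1/4$ has measure tending to $1$ as $r\to\infty$, uniformly in the dimension.
\item[(F4)] If $y$ has mass function $P$ and $P'$ is any mass function, then $P(y)\ge e^{-v}P'(y)$ except with probability $e^{-v}$. This is Markov's inequality for $P'(y)/P(y)$.
\end{enumerate}

\subsection{Quantized CS with Noise}
Noise folding for unquantized measurements is treated in \cite{AE,DLTB}, and \cite{CD} gives a lower bound for arbitrary matrices up to a constant factor. For quantized Gaussian or sub-Gaussian measurements, error rates are known up to constant or logarithmic factors \cite{PV,CY,MM,CM}. Such rates cannot determine the best depth, because passing from one bit to two changes $M$ only by a factor of two. Slawski and Li \cite{SL} do obtain precise constants for the tradeoff, for Gaussian matrices and a particular linear decoder.

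The closest work concerns optimal decoding with i.i.d.\ matrices and independent noise on each measurement. Scarlett and Cevher \cite{SC} bound the thresholds for support recovery by conditional mutual informations like (\ref{eq:IQ}). Exact error formulas are known for proportional sparsity \cite{BKMMZ} and, with discrete amplitudes, for sublinear sparsity \cite{LBM,RXZ}. The shape of our formula, and the device of grouping candidates by their overlap with the true support, come from these papers. Our contribution is a matching lower bound for \emph{every} matrix under signal noise, for general amplitude profiles, and the resulting solution of the design problem. For that bound we need an inequality for correlated quantized Gaussians (Lemma~\ref{lem:sub}). A related statement for linear decoders appears in \cite{SKHM}.

\section{Analysis of Universal Quantized CS Systems}\label{sec:anal}

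For a set $\mathcal A$ of $K$-sparse unit vectors, the optimal mean square error (MSE) is
\begin{equation}\label{eq:risk}
\mathcal R(\mathcal A)=\inf\ \sup_{\Psi}\ \sup_{\alpha\in\mathcal A}\ \E\|\widehat x-\Psi\alpha\|^2 .
\end{equation}
The infimum is over all $M\times N$ matrices, $B$-bit quantizers and decoders. The matrix and quantizers may be random, which allows dither. The decoder knows them and also knows $\Psi$. Put $L=\log(N/K)$. We fix $B$ and $\rho$ and let
\begin{equation}\label{eq:limit}
K\to\infty,\qquad N/K\to\infty,\qquad M/(KL)\to\mu\in(0,\infty).
\end{equation}
Thus $K=o(M)$ and $M=o(N)$.

For a unit vector $a\in\R^K$, let $\mathcal A(a)$ consist of the vectors obtained by placing its entries in any $K$ positions with any signs. Set
\[
\kappa_a(d)=\frac1K\max\Big\{|F|:\sum_{b\in F}a_b^2\le d\Big\}.
\]
A sequence of such vectors has \emph{profile} $\kappa$ if $\kappa_a$ converges uniformly on $[0,1]$ to the continuous function $\kappa$.

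A \emph{mixture} $\nu$ is a finitely supported distribution on $B$-bit quantizers. We write $I_\nu=\sum_Q\nu(Q)I_Q$ and $C_B(d)=\sup_QI_Q(d)$, and define
\begin{align}
D_B(\mu,\kappa)&=\inf\{d:\ d\text{ maximizes }\kappa-\mu I_\nu\text{ on }[0,1]\text{ for some mixture }\nu\},\label{eq:Dk}\\
D_B(\mu)&=\sup\{d\in[0,1]:\ \mu C_B(d)\le1\}.\label{eq:Dw}
\end{align}
Both are nonincreasing in $\mu$. Appendix~\ref{apx:one} proves our main result.

\begin{theorem}\label{thm:main}
Fix $B\ge1$ and $\rho>0$, and take the limit (\ref{eq:limit}).
\begin{enumerate}
\item[(a)] If $a$ has profile $\kappa$, then for all $0<\mu_0<\mu<\mu_1$,
\[
D_B(\mu_1,\kappa)\le\liminf\mathcal R(\mathcal A(a))\le\limsup\mathcal R(\mathcal A(a))\le D_B(\mu_0,\kappa).
\]
Hence $\mathcal R(\mathcal A(a))\to D_B(\mu,\kappa)$ for all but countably many $\mu$.
\item[(b)] If $\mathcal A$ is the set of all $K$-sparse unit vectors, then $\mathcal R(\mathcal A)\to D_B(\mu)$ for every $\mu$.
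\end{enumerate}
\end{theorem}

Part (b) says that a worst-case MSE of $D\in(0,1)$ costs
\[
\mathfrak B=(1+o(1))\,\frac{B}{C_B(D)}\,K\log(N/K)
\]
bits. The best depth therefore maximizes $C_B(D)/B$, a quantity that involves a single scalar quantizer. No support oracle is used, and $B=1$ is treated in the same way as every other depth.

The upper bounds are attained by a uniformly random tight frame, supplemented by $o(M)$ sign measurements. The decoder does not need to know $a$, while the lower bound holds even if $a$ is revealed and the support is uniformly random. Part (a) therefore also covers random amplitudes. For the Gaussian amplitudes of \cite{LB}, normalized to unit energy, the profile $\kappa_{\rm G}$ is given by
\begin{equation}\label{eq:kG}
\kappa_{\rm G}(d(t))=\Pb(|Z|\le t),\qquad d(t)=\E[Z^2;|Z|\le t].
\end{equation}

\section{The Two Regimes}\label{sec:reg}

We now fix a budget $\mathfrak B\sim\beta KL$, so that $\mu=\beta/B$, and compare depths.

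\subsection{Optimal bit-depth as a function of ISNR}
Define the \emph{efficiency} of a quantizer, and the best efficiency at depth $B$, by
\begin{equation}\label{eq:eta}
\eta_Q(d)=\E\Big(\E\big[Z\mid V,\ Q(\sqrt{1-d}\,V+\sqrt{d+\tau^2}\,Z)\big]\Big)^2,\qquad \eta_B=\sup_Q\eta_Q(0).
\end{equation}
Both lie in $[0,1]$ and depend on $\rho$. The next theorem is proved in Appendix~\ref{apx:two}.

\begin{theorem}\label{thm:reg}
\begin{enumerate}
\item[(a)] If $\rho\le1$, then for every $B\ge2$, every $\beta$ and every profile $\kappa$,
\[
D_1(0.99\beta,\kappa)\le D_B(\beta/B,\kappa)\qquad\text{and}\qquad D_1(0.99\beta)\le D_B(\beta/B).
\]
\item[(b)] For every $\rho$ and $B$, as $\beta\to\infty$,
\[
D_B(\beta/B)\sim\frac{2B}{\beta\rho\,\eta_B},\qquad
D_B(\beta/B,\kappa_{\rm G})\sim\frac{4}{3\sqrt\pi}\Big(\frac{B}{\beta\rho\,\eta_B}\Big)^{3/2}.
\]
In both cases, once $\beta$ is large, every optimal depth maximizes $\eta_B/B$.
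\item[(c)] As $\rho\to\infty$, every maximizer $B^*$ of $\eta_B/B$ satisfies $B^*\sim\frac12\log_2\rho$ and $\eta_{B^*}\to1$.
\end{enumerate}
\end{theorem}

Part (a) is the QC regime: at or below $0$dB, a one-bit system matches any multibit system while spending fewer bits. Parts (b) and (c) give the MC regime, with one bit for every $6$dB of ISNR to leading order. They also show that the worst-case and Gaussian models rank the depths in the same way at large budgets, although their errors decay at different rates.

\subsection{Systems tailored to one basis}
Formula (\ref{eq:eta}) explains why one bit fails at high ISNR. The part $V$ of the measurement is already known to the decoder, but it still pushes the input far from the threshold. A matrix that is sparse in the basis $\Psi$ can avoid this. Let $\mathcal R^{\circ}_B$ be (\ref{eq:risk}) with $\Psi$ fixed and $\mathcal A$ the set of all $K$-sparse unit vectors. Appendix~\ref{apx:three} proves the following.

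\begin{theorem}\label{thm:known}
For every $\rho>0$ and $\epsilon>0$ there is a $\beta_0$ such that, for $\beta\ge\beta_0$, in the limit (\ref{eq:limit}) with $\mu=\beta/B$,
\[
\limsup\mathcal R^\circ_1\le\frac{\pi+\epsilon}{\beta\rho},\qquad
\liminf\mathcal R^\circ_B\ge\min\Big\{1,\frac{2B}{\beta\rho}\Big\}\quad\text{for every }B .
\]
\end{theorem}

Since $\pi<4$, at every ISNR one bit is strictly best for all large budgets. Comparison with Theorem~\ref{thm:reg} shows that, at large budgets and high ISNR, universality raises the optimal MSE by a factor of order $\log\rho$.

\section{Discussion}\label{sec:disc}

We have determined the best error of a universal scalar-quantized CS system with a noisy input. Both regimes of \cite{LB} persist when the matrix, quantizers and decoder are all optimal. That paper also inferred from its simulations that a large budget favors the QC regime. In our range, this holds at every ISNR for tailored systems and fails at high ISNR for universal ones.

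The results have four limitations. \emph{i}) They are asymptotic, with $B$ and $\rho$ fixed and $M=o(N)$, so they do not cover the budgets of order $N$ simulated in \cite{LB}. \emph{ii}) The decoder in Theorem~\ref{thm:main} takes exponential time. \emph{iii}) We have not shown that the optimal depth is monotone in $\rho$. \emph{iv}) The cells of the quantizers must be intervals. For the non-monotonic quantizers of \cite{Bou}, Lemma~\ref{lem:sub} is false: the parity of $\lfloor g/\epsilon\rfloor$ and its exclusive-or with $1\{g>0\}$ each explain almost none of the variance of a Gaussian $g$, yet together they reveal its sign.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{apx:one}

We first show that correlation among the rows cannot increase the information about an isotropic signal. This rests on a one-dimensional fact.

\begin{lemma}\label{lem:end}
Let $P$ be the standard Gaussian law conditioned on an interval $(l,r)$, and let $\bar m$ be its mean. Let $q_c$ be finitely many log-concave functions that sum to $1$ and are continuous at the finite endpoints. Put $m_c=\int xq_c\,dP/\int q_c\,dP$, omitting those $c$ with $\int q_c\,dP=0$. Then $\sum_cq_c(l)m_c\le\bar m$ if $l$ is finite, and $\sum_cq_c(r)m_c\ge\bar m$ if $r$ is finite.
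\end{lemma}
\begin{proof}
By reflection it suffices to treat $l$, which we translate to $0$. The omitted functions vanish at $0$. Let $\Lambda(\theta)=\int e^{\theta x}dP$, and let $m(\theta)$ be the mean of $dP_\theta=e^{\theta x}dP/\Lambda(\theta)$. Then $\Lambda$ and $m$ are increasing bijections from $\R$ onto $(0,\infty)$ and onto the interval, respectively.

The increasing function $f=m\circ\Lambda^{-1}$ is concave. Indeed, $f'(\Lambda)=m'/(\Lambda m)$, and $m'$ and $m''$ are the variance and third central moment of $P_\theta$. Hence (F2) gives
\[
\frac{d}{d\theta}\log\frac{m'}{\Lambda m}=\frac{m''}{m'}-m-\frac{m'}{m}\le2\sqrt{m'}-m-\frac{m'}{m}\le0 .
\]

Choose $\theta_c$ with $m(\theta_c)=m_c$. The log-concave function $w(x)=q_c(x)e^{-\theta_cx}$ is then uncorrelated with $x$ under $P_{\theta_c}$. Let $\bar w$ be its mean under this law. If $w(0)>\bar w$, then $\{w>\bar w\}$ is an interval from $0$ to some interior point $x_0$. The covariance $\int(x-x_0)(w-\bar w)\,dP_{\theta_c}$ is then negative, a contradiction. So $w(0)\le\bar w$, that is, $q_c(0)\Lambda(\theta_c)\le\int q_c\,dP$. Summing over $c$ and applying Jensen's inequality,
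\[
\sum_cq_c(0)m_c=\sum_cq_c(0)f(\Lambda(\theta_c))\le f\Big(\sum_cq_c(0)\Lambda(\theta_c)\Big)\le f(1)=\bar m .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sub}
Let $g$ be a standard Gaussian vector, let $u_1,\dots,u_M$ be any unit vectors, and let $Y_i=Q_i(\langle u_i,g\rangle)$. Then
\[
\E\|\E[g\mid Y_1,\dots,Y_M]\|^2\le\sum_i\E\|\E[g\mid Y_i]\|^2 .
\]
\end{lemma}
\begin{proof}
Write $\gamma$ for Gaussian measure and $\varphi$ for its one-dimensional density. The left side is $\sum_C\|\int_Cg\,d\gamma\|^2/\gamma(C)$, summed over the cells $C=\{Y=y\}$. Each term is at most $\int_C\|g\|^2d\gamma$, so the sum is continuous in the thresholds even when a cell vanishes. The same holds for the right side. We may thus assume that all threshold hyperplanes are distinct.

Fix $i$ and let $X_i=\langle u_i,g\rangle$. For each value $c$ of the other outputs $Y_{-i}$, put $q_c(x)=\Pb(Y_{-i}=c\mid X_i=x)$. These functions sum to $1$ and are log-concave by (F1). They are continuous at the thresholds of $Q_i$ because the hyperplanes are distinct. For an interval $\Delta=(l,r)$ of $Q_i$, put
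\[
m_{\Delta,c}=\E[X_i\mid X_i\in\Delta,\ Y_{-i}=c],\qquad m_\Delta=\E[X_i\mid X_i\in\Delta].
\]

By the divergence theorem, $\int_Cg\,d\gamma$ is the sum over the facets of $C$ of the inner normal times the Gaussian surface area. For the cell $(\Delta,c)$, the facets belonging to $Q_i$ contribute $[\varphi(l)q_c(l)-\varphi(r)q_c(r)]u_i$, where infinite endpoints contribute zero. Take the inner product with $\E[g\mid C]$, sum over the cells, and apply Lemma~\ref{lem:end}:
\[
\E\|\E[g\mid Y]\|^2=\sum_i\sum_{\Delta,c}m_{\Delta,c}[\varphi(l)q_c(l)-\varphi(r)q_c(r)]\le\sum_i\sum_\Delta m_\Delta[\varphi(l)-\varphi(r)].
\]
Since $\varphi(l)-\varphi(r)=\Pb(X_i\in\Delta)m_\Delta$, this is the claim.
\end{proof}

We next reveal the input gradually. Put $T=1+\tau^2$. Let $W$ be a standard Brownian motion in any finite dimension, and set
\[
Y_i=Q_i(\langle u_i,W_T\rangle),\qquad p_t(y\mid w)=\Pb(Y=y\mid W_t=w),\qquad 0\le t\le1 .
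\]
Here $W_1$ plays the role of the signal and $W_T-W_1$ that of the noise. We consider only outputs $y$ of positive probability.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(a)] The map $w\mapsto\sqrt{-2\log p_t(y\mid w)}$ is $(1/\tau)$-Lipschitz.
\item[(b)] $I_Q$ is concave, with $I_Q(0)=0$ and $I_Q'(d)=\eta_Q(d)/(2(d+\tau^2))$. In particular, $0\le I_Q'\le\rho\eta_B/2$ and $I_\sign'\ge1/(\pi T)$.
\item[(c)] For $s\le t$, $\ I(W_t;Y\mid W_s)\le\sum_i[I_{Q_i}(1-s)-I_{Q_i}(1-t)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $g=(W_T-W_t)/\sqrt{T-t}$, we have
\[
\nabla\log p_t(y\mid w)=\E[g\mid W_t=w,\ Y=y]/\sqrt{T-t}.
\]
For any event $A$, Jensen's inequality gives $e^{\langle v,\E[g\mid A]\rangle}\le e^{\|v\|^2/2}/\Pb(A)$. Taking $v=\E[g\mid A]$ yields $\|\E[g\mid A]\|^2\le-2\log\Pb(A)$, and (a) follows.

Each $p_t(y\mid W_t)$ is a martingale, so It\^o's formula gives
\begin{equation}\label{eq:ito}
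\frac d{dt}\E\log p_t(Y\mid W_t)=\frac12\,\E\sum_y\frac{\|\nabla p_t(y\mid W_t)\|^2}{p_t(y\mid W_t)}=\frac{\E\|\E[g\mid W_t,Y]\|^2}{2(T-t)} .
\end{equation}
For a single quantizer and $t=1-d$, this is the formula for $I_Q'$. The gradients $\nabla p_t(y\mid W_t)$ are also martingales, and $(v,p)\mapsto\|v\|^2/p$ is convex. Hence (\ref{eq:ito}) is nondecreasing in $t$, and $I_Q$ is concave. The last bound in (b) follows from $\eta_\sign(1)=2/\pi$.

For (c), apply Lemma~\ref{lem:sub} conditionally on $W_t$, which only shifts the thresholds, and integrate (\ref{eq:ito}).
\end{proof}

Lemma~\ref{lem:flow}(c) controls an average. We need a bound that holds with high probability, and for $2^K$ subsets of the coefficients at once. Define
\[
G_y(t)=\E[\log p_t(y\mid W_t)\mid Y=y].
\]

\begin{lemma}\label{lem:typ}
Fix $B$, $\rho$ and $\epsilon>0$, and let $M\to\infty$. There is a set $\mathcal Y$ of outputs with $\Pb(Y\in\mathcal Y)\to1$ such that each $y\in\mathcal Y$ has the following properties.
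\begin{enumerate}
\item[(a)] For each $t$, $\ \Pb\big(|\log p_t(y\mid W_t)-G_y(t)|>\epsilon M\mid Y=y\big)\le e^{-\Omega(M)}$.
\item[(b)] For some mixture $\nu_y$ and all $0\le s\le t\le1$,
\[
0\le G_y(t)-G_y(s)\le M[I_{\nu_y}(1-s)-I_{\nu_y}(1-t)]+\epsilon M .
\]
\end{enumerate}
All estimates are uniform in $t$, the dimension, the unit vectors $u_i$ and the $B$-bit quantizers.
\end{lemma}
\begin{proof}
\emph{Concentration within a cell.} The difference $G_y(t)-G_y(0)$ is the relative entropy of the law of $W_{[0,t]}$ given $Y=y$ with respect to its unconditional law. It is therefore nondecreasing in $t$.

With probability tending to $1$, the output satisfies $\Pb(Y=y)\ge e^{-BM}$. Fix such a $y$. Write $W_t=\sqrt t\,g_1$ and $W_T=W_t+\sqrt{T-t}\,g_2$. The event $Y=y$ is convex in $(g_1,g_2)$, and $f=\sqrt{-2\log p_t(y\mid W_t)}$ is $(1/\tau)$-Lipschitz. Moreover,
\[
\E[f^2\mid Y=y]=-2G_y(t)\le-2G_y(0)\le2BM .
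\]
Applying (F3), with $v$ a small multiple of $\sqrt M$, gives (a) for every fixed $\epsilon$. In particular,
\begin{equation}\label{eq:s1}
G_Y(t)=\log p_t(Y\mid W_t)+o_P(M).
\end{equation}

\emph{Removing strong correlations.} Let $\mathcal V$ be spanned by the eigenvectors of $\sum_iu_iu_i^{\top}$ with eigenvalue above $\sqrt M$. The trace is $M$, so $\dim\mathcal V\le\sqrt M$. Let $\xi$ be the projection of $W_T$ onto $\mathcal V$, and let $W'$ be the projection of $W$ onto $\mathcal V^\perp$. Fix $t$ and put
\[
q(y\mid w)=\Pb(Y=y\mid W_t'=w,\ \xi),\qquad H_t=-\log q(Y\mid W_t').
\]
Note that $q(\cdot\mid W_t')$ is also the law of $Y$ given $(W_t,\xi)$. The variable $R=-H_t-\log p_t(Y\mid W_t)$ therefore has mean $I(Y;\xi\mid W_t)$. Since $\xi$ and $W_T'$ are independent given $W_t$, this mean is at most the entropy of $Y$ given $W_T'$.

For fixed $W_T'$, at most $2^BM$ hyperplanes cut $\mathcal V$ into at most $(2^BM+1)^{\sqrt M}$ regions. Hence $\E R=o(M)$. By (F4), the negative part of $R$ has mean at most $1$. Thus $\E|R|=o(M)$, and
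\begin{equation}\label{eq:s2}
\log p_t(Y\mid W_t)=-H_t+o_P(M).
\end{equation}

Given $\xi$, each $Y_i$ is a $B$-bit quantization, possibly constant, of a unit linear form in $W_T'$. Let $\nu_\xi$ be the empirical distribution of these $M$ quantizers. By Lemma~\ref{lem:flow}(c),
\begin{equation}\label{eq:s3}
\E[H_s-H_t\mid\xi]\le M[I_{\nu_\xi}(1-s)-I_{\nu_\xi}(1-t)]\qquad(s\le t).
\end{equation}

\emph{Concentration across cells.} We adapt the blowing-up method of \cite{AGK}. Put $\delta=M^{-1/16}$. Let $\mathcal B(y)$ be the Hamming ball of radius $2\delta M$ about $y$. Its cardinality $|\mathcal B|$ is $e^{o(M)}$. Call a sample point \emph{good} if
\begin{itemize}
\item at most $\delta M$ of the inputs $\langle u_i,W_T\rangle$ are within $\delta^2$ of one of their thresholds;
\item $q(\mathcal B(Y)\mid W_t')\le M|\mathcal B|\,q(Y\mid W_t')$; and
\item $H_t\le BM$.
\end{itemize}
By Markov's inequality, these fail with probability at most $2^B\delta$, $1/M$ and $(2/e)^{BM}$, respectively.

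Fix $\xi$, and represent $(W_t',W_T')$ by a standard Gaussian $\omega=(g_1,g_2)$ as above. Let $\omega$ and $\tilde\omega$ be good points at distance at most $1/\delta$. Their vectors of quantizer inputs are at squared distance at most $T\sqrt M/\delta^2$. So at most $T\sqrt M/\delta^6\le\delta M$ inputs move by more than $\delta^2$, and $Y(\tilde\omega)\in\mathcal B(Y(\omega))$. The second condition and Lemma~\ref{lem:flow}(a) now give
\[
H_t(\omega)\le\log(M|\mathcal B|)+\frac12\Big(\sqrt{2H_t(\tilde\omega)}+\frac1{\tau\delta}\Big)^2=H_t(\tilde\omega)+o(M).
\]

Outside a set of $\xi$ of vanishing probability, the good points have conditional measure at least $3/4$. Those with $H_t$ at most its conditional median then have measure at least $1/4$, and so do those with $H_t$ at least the median. By (F3), all but a vanishing fraction of points are within $1/\delta$ of both sets. So $H_t$ is within $o_P(M)$ of its conditional median. Since $H_t\ge0$ and $\Pb(H_t>BM+v\mid\xi)\le e^{-v}$, this also holds in mean. Therefore
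\begin{equation}\label{eq:s4}
H_t=\E[H_t\mid\xi]+o_P(M).
\end{equation}

Combine (\ref{eq:s1})--(\ref{eq:s4}) on a finite grid of mesh at most $\epsilon/(2\rho)$. With probability tending to $1$, the inequality in (b) holds on the grid, with the mixture $\nu_\xi$ and error $\epsilon M/2$. It extends to all $s\le t$ because $G_Y$ is monotone and $I_{\nu_\xi}$ is $(\rho/2)$-Lipschitz. Let $\mathcal Y$ consist of the outputs of probability at least $e^{-BM}$ for which some mixture satisfies (b).
\end{proof}

We now connect this Gaussian picture to orthonormal bases. Let $\Pi=\sqrt N\,[I_M\ 0]$, let $\Psi$ be Haar distributed, and put $\Gamma=\Pi\Psi$. Note that $\Pi n\sim\mathcal N(0,\tau^2I_M)$. Suppose that
\begin{equation}\label{eq:red}
y_i=Q_i(\langle u_i,\Gamma\alpha+\Pi n\rangle)
\end{equation}
for unit vectors $u_i\in\R^M$, so that the likelihood of $\alpha$ is $p_1(y\mid\Gamma\alpha)$. If $\alpha$ is a unit vector supported in $S$ and $F\subseteq S$, define
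\[
d_F=\|\alpha_F\|^2,\qquad \ell_F=\log p_{1-d_F}(y\mid\Gamma\alpha_{S\setminus F}).
\]
The \emph{Gaussian model} is (\ref{eq:red}) with $\Gamma$ replaced by an i.i.d.\ $\mathcal N(0,1)$ matrix. In that model, $(\Gamma\alpha_{S\setminus F},y)$ has the law of $(W_{1-d_F},Y)$. Part (a) below is a classical comparison \cite{DEL}.

\begin{lemma}\label{lem:haar}
Let $M=o(N)$, with $N$ large.
\begin{enumerate}
\item[(a)] The restriction of $\Gamma$ to a fixed subspace of dimension $r\le3$ has density at most $2$ with respect to its law in the Gaussian model.
\item[(b)] If $w$ is a fixed vector vanishing on $F$, then $\E[p_1(y\mid\Gamma w)e^{-\ell_F}]\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
An $N\times r$ Gaussian matrix, conditioned on having Gram matrix $NI_r$, is $\sqrt N$ times a Haar frame. So the density ratio at $A\in\R^{M\times r}$ is $h_{N-M}(NI_r-A^{\top}A)/h_N(NI_r)$, where $h_m$ is the $r\times r$ Wishart density with $m$ degrees of freedom. This density is maximized at $(m-r-1)I_r$, and Stirling's formula gives $\max h_m\sim h_m(mI_r)\sim c_rm^{-r(r+1)/4}$. The ratio is thus at most $1+o(1)$, which proves (a).

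The expectation in (b) involves $\Gamma$ only on the span of $w$, $\alpha_F$ and $\alpha_{S\setminus F}$. In the Gaussian model, $\Gamma\alpha_F$ is independent of $(\Gamma w,\Gamma\alpha_{S\setminus F})$. Given this pair, $y$ has mass function $e^{\ell_F}$, so the expectation is at most $1$. Now apply (a).
\end{proof}

Finally, amplitudes are cheap once a support has been chosen. We use the usual linear estimator for sign measurements (cf.\ \cite{PV}).

\begin{lemma}\label{lem:amp}
Let a set $\widehat S$ with $|\widehat S|\le2K$ be computed from other measurements. Then $M'=\lceil K\sqrt L\rceil=o(M)$ further sign measurements with i.i.d.\ Gaussian rows give an estimate with $\E\|\widehat x-x\|^2\le\E\|\alpha-\alpha_{\widehat S}\|^2+o(1)$, uniformly in $\alpha$ and $\Psi$.
\end{lemma}
\begin{proof}
Work in the basis $\Psi$, where the input is $z=\alpha+n$ and the rows $g_i$ are standard Gaussian. Put
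\[
\tilde\alpha=\frac{\sqrt{\pi T/2}}{M'}\sum_i\sign\langle g_i,z\rangle\,(g_i)_{\widehat S}.
\]
Given $(z,\widehat S)$, this has mean $\sqrt T\,z_{\widehat S}/\|z\|$ and total variance at most $\pi TK/M'\to0$. In probability, $\|z\|^2\to T$ and $\max_{|S'|\le2K}\|n_{S'}\|^2=O(KL/N)\to0$. Hence $\|\tilde\alpha-\alpha_{\widehat S}\|\to0$ in probability. Projecting $\tilde\alpha$ onto the unit ball gives the bound in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: lower bounds]
Fix $\mu_1>\mu$ and $\delta>0$, and put $D^*=D_B(\mu_1,\kappa)$. For any mixture $\nu$, let $d_1$ maximize $\kappa-\mu I_\nu-(\mu_1-\mu)I_\sign$. Then $d_1\ge D^*$ by (\ref{eq:Dk}). With $c_0=(\mu_1-\mu)\delta/(\pi T)$, Lemma~\ref{lem:flow}(b) gives
\begin{equation}\label{eq:gap}
\kappa(d)-\mu I_\nu(d)\le\kappa(d_1)-\mu I_\nu(d_1)-c_0\qquad\text{for all }d\le D^*-\delta .
\end{equation}

We bound (\ref{eq:risk}) below by a Bayes risk. Let $\Psi$ be Haar distributed. Take $K$ disjoint blocks of $n_0=\lfloor N/K\rfloor$ indices, and place $a_b$ at an independent uniform position in block $b$. (A uniformly random placement reduces to this one when a random partition into blocks is revealed.) We identify subsets of the support with sets of blocks.

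All estimates below are uniform in the system, so we may condition on the matrix and quantizers. Rotating the row space into the first $M$ coordinates and rescaling the rows puts the measurements in the form (\ref{eq:red}). A zero row becomes a unit row with a constant quantizer.

Let $\Sigma_F$ be the sum of $p_1(y\mid\Gamma\alpha')$ over the placements $\alpha'$ that differ from $\alpha$ in exactly the blocks $F$, and let $\Sigma=\sum_F\Sigma_F$. Fix $\epsilon>0$. With probability tending to $1$, we have $y\in\mathcal Y$ and, for all $F$,
\begin{equation}\label{eq:three}
|\ell_F-G_y(1-d_F)|\le\epsilon M,\qquad
\Sigma_F\le n_0^{|F|}e^{\ell_F+\epsilon M},\qquad
\Sigma\ge n_0^{|F|}e^{\ell_F-\epsilon M}.
\end{equation}
Membership in $\mathcal Y$ and the first inequality follow from Lemmas~\ref{lem:typ} and~\ref{lem:haar}(a). The second follows from Lemma~\ref{lem:haar}(b) and Markov's inequality. For the third, $n_0^{-|F|}\Sigma$ is at least the conditional probability of $y$ given $\Psi$ and the positions outside $F$, so (F4) applies. For each $F$ the failure probability is $e^{-\Omega(M)}$, and there are only $2^K=e^{o(M)}$ sets $F$.

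On this event, take $\nu=\nu_y$ in (\ref{eq:gap}). Choose $F_1$ with $d_{F_1}\le d_1$ and $|F_1|=K\kappa_a(d_1)$. If $d_F\le D^*-\delta$, then (\ref{eq:three}) and Lemma~\ref{lem:typ}(b) give
\begin{align*}
\log\frac{\Sigma_F}{\Sigma}&\le(|F|-|F_1|)\log n_0+G_y(1-d_F)-G_y(1-d_1)+4\epsilon M\\
&\le KL\big[\kappa(d_F)-\kappa(d_1)+\mu I_\nu(d_1)-\mu I_\nu(d_F)+5\epsilon\mu+o(1)\big]\\
&\le-KL\,[c_0-5\epsilon\mu-o(1)].
\end{align*}
Choose $\epsilon<c_0/(5\mu)$ and sum over these $F$. A sample $\alpha'$ from the posterior then differs from $\alpha$ on blocks of energy greater than $D^*-\delta$, with probability tending to $1$. The Bayes risk is $\frac12\E\|\alpha-\alpha'\|^2$, which is the expected energy of those blocks. This proves the lower bound in (a).

For (b), note that $I_Q(d)$ is continuous in the thresholds, viewed as points of $[-\infty,\infty]$. For $d>0$, the supremum $C_B(d)$ is therefore attained by a nonconstant $Q$. Such a $Q$ has $I_Q'>0$, so $C_B$ is strictly increasing.

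Given $0<D<D_B(\mu)$, we can thus choose $\mu_1>\mu$ with $\mu_1C_B(D)<1$. Let $a$ have one entry $\sqrt{1-D}$ and $K-1$ entries $\sqrt{D/(K-1)}$. Its profile is $\kappa(d)=\min\{d/D,1\}$. For every $\nu$, the function $\kappa-\mu_1I_\nu$ is convex on $[0,D]$, zero at $0$ and positive at $D$. It has no maximizer below $D$, so $\liminf\mathcal R\ge D_B(\mu_1,\kappa)\ge D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: upper bounds]
Set aside the $o(M)$ measurements of Lemma~\ref{lem:amp}, and write $M$ for the number that remain. Fix a mixture $\nu$. Use the matrix $\Pi O$, with $O$ Haar distributed, and assign quantizers in the proportions $\nu$. For any basis $\Psi$, the product $O\Psi$ is Haar distributed. We are therefore in the setting (\ref{eq:red}), with the $u_i$ equal to the coordinate vectors. Below, $c$ denotes constants that depend only on $\nu$, $\mu$ and $\rho$.

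Fix $\epsilon\in(0,1)$. A \emph{candidate} is a pair $(S',w)$, where $|S'|=K$ and $w$ is the normalization of a nonzero vector of norm at most $2$ in $(\epsilon/\sqrt K)\mathbb Z^{S'}$. Each $S'$ has $e^{O(K)}$ candidates, and they form an $\epsilon$-net of its unit sphere. The decoder draws one candidate $(\widehat S,\widehat w)$ with probability proportional to its weight $p_1(y\mid\Gamma w)$.

Fix $\alpha$, supported in a set $S$ of size $K$, and fix $F_0\subseteq S$. The following statements hold with probability tending to $1$, uniformly in these choices.

\emph{i}) For all $F\subseteq S$, $\ |\ell_\emptyset-\ell_F-MI_\nu(d_F)|\le\epsilon M$. In the Gaussian model, $\ell_\emptyset-\ell_F$ is a sum of $M$ independent terms with total mean $MI_\nu(d_F)+o(M)$. Each term is a difference of two negative log-probabilities, whose tails are at most $2^Be^{-v}$. Bernstein's inequality, Lemma~\ref{lem:haar}(a) and a union bound give the claim.

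\emph{ii}) For all $F\subseteq S$, the candidates with $S\setminus S'=F$ have total weight at most $\exp(\ell_F+|F|L+\epsilon M)$. There are at most $\binom N{|F|}e^{O(K)}\le e^{|F|L+O(K)}$ of them, so this follows from Lemma~\ref{lem:haar}(b), Markov's inequality and a union bound.

\emph{iii}) The total weight of all candidates is at least $\exp(\ell_{F_0}+|F_0|L-c\epsilon M)$. To see this, for each set of $|F_0|$ indices outside $S\setminus F_0$, form one vector $\alpha'$ by moving the entries of $\alpha_{F_0}$ to that set. This family, which we take to include $\alpha$, has $\binom{N-K+|F_0|}{|F_0|}\ge e^{|F_0|L}$ members. If the true signal were uniform on the family, then (F4) would give
\[
\sum_{\alpha'}p_1(y\mid\Gamma\alpha')\ge\exp(\ell_{F_0}+|F_0|L-\epsilon M)
\]
except with probability $e^{-\epsilon M}$.

Now round each $\alpha'$ to a candidate on its own index set. Different members give different candidates. With probability tending to $1$, we have $\|\Gamma w\|\le c\sqrt M\|w\|$ for all $K$-sparse $w$, by the usual net argument \cite{BDDW}. Only finitely many quantizers are in use, so $-\log p_1(y\mid v)\le c(M+\|v\|^2)$ for all $y$ and $v$. By Lemma~\ref{lem:flow}(a), rounding therefore changes each log-weight by at most $c\epsilon M$. This proves \emph{iii}) on average over the family. The set of candidates and the law of $\Gamma$ are invariant under permutations of the indices, so the failure probability is the same for every member, including $\alpha$.

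Put $\widehat F=S\setminus\widehat S$. Since $2^K=e^{o(M)}$, statements \emph{i})--\emph{iii}) imply that, with probability tending to $1$,
\begin{equation}\label{eq:ach}
\frac{|\widehat F|}K-\mu I_\nu(d_{\widehat F})\ge\frac{|F_0|}K-\mu I_\nu(d_{F_0})-c\epsilon .
\end{equation}
By Lemma~\ref{lem:amp}, the MSE is at most $\E d_{\widehat F}+o(1)$.

For (a), fix $\delta>0$. Choose $\nu_0$ such that $\kappa-\mu_0I_{\nu_0}$ has a maximizer $d_0\le D_B(\mu_0,\kappa)+\delta$. Mix $\nu_0$ with the sign quantizer so that $\mu I_\nu=\mu_0I_{\nu_0}+(\mu-\mu_0)I_\sign$. At every $d\ge d_0+\delta$, the function $\kappa-\mu I_\nu$ is then below its value at $d_0$ by at least $(\mu-\mu_0)\delta/(\pi T)$. Choose $F_0$ with $d_{F_0}\le d_0$ and $|F_0|=K\kappa_a(d_0)$. Since $|\widehat F|\le K\kappa_a(d_{\widehat F})$, inequality (\ref{eq:ach}) with small $\epsilon$ forces $d_{\widehat F}<d_0+\delta$.

For (b), the estimate $\widehat x=0$ suffices if $D_B(\mu)=1$. Otherwise take $D\in(D_B(\mu),1]$, and let $\nu$ be a single quantizer $Q$ with $\mu I_Q(D)>1$. With $F_0=\emptyset$, inequality (\ref{eq:ach}) gives $\mu I_Q(d_{\widehat F})\le1+c\epsilon$. For small $\epsilon$ this forces $d_{\widehat F}<D$.
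\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}\label{apx:two}

A comparator with threshold $t$ explains variance $\psi(t)=\varphi(t)^2/[\Pb(Z\le t)\Pb(Z>t)]$ of a standard Gaussian. The function $\psi$ is integrable.

\emph{Part (a).} We have $\eta_\sign(d)=\E\psi(\sqrt s\,V)$, where $s=(1-d)/(d+\tau^2)\le\rho\le1$. Put $\cos\theta=s/(1+s)$, so that $\pi/3\le\theta\le\pi/2$. Then $\E\varphi(\sqrt s\,V)=(2\pi(1+s))^{-1/2}$. By the Gaussian orthant formula, the denominator of $\psi(\sqrt s\,V)$ has mean $\theta/(2\pi)$. The Cauchy--Schwarz inequality gives
\[
\eta_\sign(d)\ge\frac{1-\cos\theta}{\theta}\ge\frac3{2\pi},
\]
because the middle expression increases on this range. For a $B$-bit quantizer, the Gaussian rate-distortion bound \cite{CT} gives $\eta_Q(d)\le1-4^{-B}$. For $B\ge2$,
\[
\frac{1-4^{-B}}B\le\frac{15}{32}<0.99\cdot\frac3{2\pi}.
\]
So $0.99\beta I_\sign-(\beta/B)I_\nu$ is strictly increasing for every $\nu$. Consequently no maximizer of $\kappa-0.99\beta I_\sign$ exceeds a maximizer of $\kappa-(\beta/B)I_\nu$, and $0.99\,C_1\ge C_B/B$. Both claims follow.

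\emph{Part (b).} Put $\mu=\beta/B$. Since $I_\nu'\le\rho\eta_B/2$, we have $D_B(\mu)\ge\min\{1,2/(\mu\rho\eta_B)\}$. For each nonconstant $Q$, we have $I_Q(d)\sim\rho\eta_Q(0)d/2$ as $d\to0$. Taking $\eta_Q(0)$ close to $\eta_B$ gives the matching upper bound.

For Gaussian amplitudes, (\ref{eq:kG}) gives $\kappa_{\rm G}'(d(t))=t^{-2}$ and $d(t)\sim\sqrt{2/\pi}\,t^3/3$ as $t\to0$. Any maximizer $d(t)$ of $\kappa_{\rm G}-\mu I_\nu$ therefore has $t^2\ge2/(\mu\rho\eta_B)$. For a fixed nonconstant $Q$, a maximizer satisfies $\mu I_Q(d)\le1$, so it tends to $0$ as $\mu\to\infty$. It then satisfies $t^{-2}=\mu I_Q'(d)\sim\mu\rho\eta_Q(0)/2$. This gives the second asymptotic formula.

Both lower bounds hold for all $B$ and $\beta$. Since $\eta_B/B\le1/B$, the non-maximal values of $\eta_B/B$ are bounded away from the maximum. Such depths are therefore all suboptimal once $\beta$ is large.

\emph{Part (c).} Put $b=\frac12\log_2\rho$. Place thresholds at the multiples of $\tau/b$ in $[-b,b]$, which takes $b+O(\log b)$ bits. With probability tending to $1$, the output and $V$ determine $Z$ to within $1/b$. The efficiency thus tends to $1$, and
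\begin{equation}\label{eq:best}
\eta_{B^*}/B^*\ge(1-o(1))/b .
\end{equation}
Hence $B^*\le(1+o(1))b$. A single comparator has efficiency $\E\psi((t-V)/\tau)\le\tau\int\psi$. Lemma~\ref{lem:sub}, applied to the comparators that make up a quantizer, gives $\eta_B\le2^{B-b}\int\psi$. With (\ref{eq:best}), this yields $B^*\ge b-\log_2b-O(1)$, and then $\eta_{B^*}\to1$. \qed

\section{Proof of Theorem~\ref{thm:known}}\label{apx:three}

We may take $\Psi=I_N$. Put $z=\alpha+n$, and let $S$ be the support of $\alpha$.

\emph{Upper bound.} We use the signs of a count sketch \cite{CCF}, an idea also used by Nakos \cite{Nak}. Fix $\lambda\in(0,1/2)$. After setting aside the measurements of Lemma~\ref{lem:amp}, form $r\sim\beta\lambda L$ independent tables of $m=\lceil K/\lambda\rceil$ buckets. In each table, index $j$ receives a uniform bucket $h(j)$ and a uniform sign $s_j$. We record the sign of $\sum_{h(j)=k}s_jz_j$ for every bucket $k$.

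The \emph{vote} $v_j$ of a table is $s_j$ times the sign recorded for bucket $h(j)$. Given $z$, it equals $\sign(z_j+R_j)$, where $R_j$ is a sum of independent symmetric terms, one for each other index. Thus $|\E[v_j\mid z]|=\Pb(|R_j|<|z_j|\mid z)$ for almost every $z$.

Put $\sigma=\tau/\sqrt m$ and $\chi(u)=\Pb(|Z|\le u)$. The terms of $R_j$ from $S$ all vanish with probability at least $1-\lambda$. With probability tending to $1$ over $n$, the remaining terms have total variance $(1+o(1))\sigma^2$ and Lyapunov ratio $O(\sqrt{m/N})$, uniformly in $j$. The Berry--Esseen theorem then gives
\[
(1-\lambda)\chi(|z_j|/\sigma)-o(1)\le|\E[v_j\mid z]|\le\chi(|z_j|/\sigma)+o(1).
\]

Let $\widehat S$ contain the indices whose average vote exceeds $\theta=\sqrt{2(1+\lambda)/(\beta\lambda)}$ in magnitude. For each $j$, the event $|n_j|>\sigma(m/N)^{1/4}$ has probability $o(K/N)$. Outside this event, by Hoeffding's inequality, an index $j\notin S$ is selected with probability at most
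\[
2e^{-r(\theta-o(1))^2/2}=e^{-(1+\lambda-o(1))L}=o(K/N).
\]
So $|\widehat S|\le2K$ with probability tending to $1$. If this fails, we replace $\widehat S$ by $\emptyset$.

Put $u=(1+3\lambda)\sqrt{\pi/2}\,\theta$. For large $\beta$ we have $(1-\lambda)\chi(u)>\theta$. Since $r\to\infty$, each $j$ with $|\alpha_j|\ge u\sigma$ is then selected with probability $1-o(1)$, uniformly. By Lemma~\ref{lem:amp}, the MSE is at most
\[
Ku^2\sigma^2+o(1)\le(1+3\lambda)^2(1+\lambda)\frac{\pi}{\beta\rho}+o(1).
\]
Choosing $\lambda$ small gives the first claim.

\emph{Lower bound.} We give the decoder the unquantized vector $Pz$, where $P$ is the orthogonal projection onto the row space of $\Phi$. Put $\mu=\beta/B$. Fix $0<D<\min\{1,2/(\mu\rho)\}$ and $c>1$ with $cD\mu\rho<2$.

Since $\mathrm{tr}P\le M$, at least $(1-1/c)N$ indices have $P_{jj}\le cM/N$. Put $\sqrt{1-D}$ on one of them. From the rest, form $K-1$ blocks of a common size $n_0$, with $\log n_0\sim L$. Place $\sqrt{D/(K-1)}$ at an independent uniform position in each block.

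Fix a block and reveal all the others. The log-likelihood ratio of the true position against an empty block is $\mathcal N(s/2,s)$, where
\[
s\le\frac D{K-1}\cdot\frac{cM}N\cdot\frac N{\tau^2}=(cD\mu\rho+o(1))L .
\]
So for some $\delta>0$, it is at most $(1-\delta)\log n_0$ with probability $1-o(1)$. By a change of measure to the empty block, any rule finds the position with probability at most $n_0^{-\delta}+o(1)$. This applies to a sample from the posterior, so the Bayes risk of the block is at least $(1-o(1))D/(K-1)$. Summing over the blocks gives $\liminf\mathcal R_B^\circ\ge D$. \qed

\begin{thebibliography}{99}
\footnotesize
\bibitem{LB} J.~N. Laska and R.~G. Baraniuk, ``Regime change: Bit-depth versus measurement-rate in compressive sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~7, 2012. arXiv:1110.3450.
\bibitem{AE} E.~Arias-Castro and Y.~C. Eldar, ``Noise folding in compressed sensing,'' arXiv:1104.3833, 2011.
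\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.
\bibitem{Pre} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{BE} S.~Bubeck and R.~Eldan, ``The entropic barrier: a simple and optimal universal self-concordant barrier,'' in \emph{Proc. COLT}, 2015. arXiv:1412.1587.
\bibitem{Caf} L.~A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Comm. Math. Phys.}, vol.~214, 2000.
\bibitem{Led} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{DLTB} M.~A. Davenport, J.~N. Laska, J.~R. Treichler, and R.~G. Baraniuk, ``The pros and cons of compressive sensing for wideband signal acquisition: Noise folding vs. dynamic range,'' arXiv:1104.4842, 2011.
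\bibitem{CD} E.~J. Cand\`es and M.~A. Davenport, ``How well can we estimate a sparse vector?'' \emph{Appl. Comput. Harmon. Anal.}, vol.~34, 2013.
\bibitem{PV} Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' arXiv:1202.1212, 2012.
\bibitem{CY} J.~Chen and M.~Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951, 2024.
\bibitem{MM} N.~Matsumoto and A.~Mazumdar, ``Learning sparse generalized linear models with binary outcomes via iterative hard thresholding,'' arXiv:2502.18393, 2025.
\bibitem{CM} J.~Chen and A.~Maleki, ``Instance optimal sparse recovery from nonlinear observations: A unified framework,'' arXiv:2609.02120, 2026.
\bibitem{SL} M.~Slawski and P.~Li, ``Linear signal recovery from $b$-bit-quantized linear measurements: precise analysis of the trade-off between bit depth and number of measurements,'' arXiv:1607.02649, 2016.
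\bibitem{SC} J.~Scarlett and V.~Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~1, 2017. arXiv:1501.07440.
\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, no.~12, 2019.
\bibitem{LBM} C.~Luneau, J.~Barbier, and N.~Macris, ``Information theoretic limits of learning a sparse rule,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. COLT}, 2019.
\bibitem{SKHM} A.~Shevchenko, K.~K\"ogler, H.~Hassani, and M.~Mondelli, ``Fundamental limits of two-layer autoencoders, and achieving them with gradient methods,'' arXiv:2212.13468, 2022.
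\bibitem{Bou} P.~T. Boufounos, ``Universal rate-efficient scalar quantization,'' arXiv:1009.3145, 2010.
\bibitem{AGK} R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, 1976.
\bibitem{DEL} P.~Diaconis, M.~L. Eaton, and S.~L. Lauritzen, ``Finite de Finetti theorems in linear models and multivariate analysis,'' \emph{Scand. J. Statist.}, vol.~19, 1992.
\bibitem{CT} T.~Cover and J.~Thomas, \emph{Elements of Information Theory}. Wiley, 1991.
\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding frequent items in data streams,'' in \emph{Proc. ICALP}, 2002.
\bibitem{Nak} V.~Nakos, ``On fast decoding of high-dimensional signals from one-bit measurements,'' arXiv:1603.08585, 2016.
\end{thebibliography}

\end{document}
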